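# The Computational Price of Dependent Inputs in Kernel Nonparametric Tensor Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much computation is needed to learn a sum of products of functions in reproducing kernel Hilbert spaces (RKHSs) when the inputs of the modes may be dependent. Dependence does not change the minimax rate, but it changes what efficient algorithms can achieve. We determine the optimal polynomial-time exponent for every number of modes and every value of the two standard kernel regularity parameters. A convex estimator attains it without initialization or incoherence. We also give a distribution-free algorithm that turns additional running time into accuracy for any model that is polynomial in its parameters. For the linear tensor model it attains the entire optimal time–risk curve. The upper bounds are unconditional. The computational lower bounds are reductions from explicitly stated planted problems.

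## 1 Introduction

Low-rank tensor models describe interactions between several data sources with few parameters. In the nonparametric version, the regression function is a sum of products of $K$ RKHS functions [4]. If the kernel eigenvalues decay as $j^{-1/s}$, a Bayes estimator attains the minimax rate $n^{-1/(1+s)}$ [2], but its running time is not controlled.

Suzuki, Kanagawa, Kobayashi, Shimizu and Tagami [1] obtained this rate by alternating minimization. They assumed a warm start, incoherent factors and independent inputs across modes. They suggested that the need for stronger assumptions reflects a trade-off between computation and statistics.

We quantify that trade-off when all three assumptions are removed. Let $s_2$ be the sup-norm exponent of [1] (Assumption 3 below). Up to logarithmic factors, and subject to the hypotheses of Section 4 for the lower bounds, we prove the following.

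- **Polynomial time.** The best rate is $n^{-\alpha}$, where
$$
\alpha=\min\Big\{\frac1{1+s},\ \frac{\zeta}{1+\zeta}\Big\},\qquad \zeta=\frac32+\frac{(1-s)+(K-1)(1-s_2)}{Ks}. \tag{1}
$$
It is slower than the minimax rate exactly when $s<\frac{2(K-1)}{3K-2}s_2$. The gap is present even for a single product of two functions.

- **Larger time budgets.** For linear factors of dimension $m$, the best risk in time $(nm)^{O(\ell)}$ is $m^K/(\ell^{K-1}n)$ in the $1/n$ regime. This curve joins unstructured least squares ($\ell=1$) to the rate of the Bayes estimator [3] ($\ell=m$).

- **The cost of minimax optimality.** For $s_2=1$ and $s<1/2$, the minimax rate takes time $\exp(n^{\nu})$, where $\frac{s(1-2s)}{1+s}\le\nu\le\frac{s}{(1+s)(1+2s)}$.

## 2 Problem setting: tensor model with dependent inputs

Fix $K\ge2$. We observe $n\ge 2$ i.i.d. pairs from
$$
y_i=f^*(x_i)+\epsilon_i,\qquad f^*(x)=\sum_{r=1}^d\prod_{k=1}^K f^*_{(r,k)}(x^{(k)}),
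$$
where $\epsilon_i\sim N(0,1)$ is independent of $x_i$. The input law $P$ is **unknown and need not be a product measure**. Its marginals are $P_1,\dots,P_K$.

The factors of mode $k$ belong to a separable real RKHS $\mathcal H_k$ with feature map $\phi_k$. We identify $W\in\bigotimes_k\mathcal H_k$ with the function $x\mapsto\langle W,\bigotimes_k\phi_k(x^{(k)})\rangle$. The *risk* of an estimator is $\mathrm E\|\hat f-f^*\|^2_{L_2(P)}$.

An estimator is any randomized algorithm that maps the sample and a query point to a prediction. It need not output a low-rank function. Running time counts real arithmetic operations, comparisons, kernel evaluations and draws of standard random variables. Standard matrix factorizations are treated as polynomial-time operations.

**Example 1: multitask learning.** Let $x$ consist of task indices and a feature vector. Independence across modes would force every task to have the same feature distribution. Here the distributions may differ.

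**Example 2: the linear tensor model.** Each $x^{(k)}$ lies in the unit ball of $\mathbb R^m$, and $\phi_k(x^{(k)})=x^{(k)}$.

## 3 Two estimation algorithms

### 3.1 A convex estimator

Let $E_k\subset\mathcal H_k$ be finite-dimensional and put $E=\bigotimes_kE_k$. For $W\in E$, the unfolding $W_{(k)}$ has rows indexed by $E_k$ and columns indexed by $E_{<k}\otimes E_{>k}$. On the column space, define partial transposition linearly by $(Z_1\otimes Z_2)^\Gamma=Z_1\otimes Z_2^\top$.

Let $\mathcal C(E)$ consist of those $W$ for which, for every $k$, there are $Y_k,Z_k$ with
$$
\begin{pmatrix}Y_k&W_{(k)}\\W_{(k)}^\top&Z_k\end{pmatrix}\succeq0,\qquad \operatorname{tr}Y_k\le1,\quad\operatorname{tr}Z_k\le1,\qquad Z_k^\Gamma\succeq0. \tag{2}
$$
Without its last constraint, (2) says that each unfolding has trace norm at most one. The set $\mathcal C(E)$ is convex and symmetric. It contains every product $\bigotimes_k w_k$ of unit vectors: take $Y_k=w_kw_k^\top$ and $Z_k=\bigotimes_{j\ne k}w_jw_j^\top$.

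The estimator takes $E_k=\operatorname{span}\{\phi_k(x_i^{(k)})\}_{i\le n}$ and minimizes $\sum_i(y_i-W(x_i))^2$ over $\mathcal C(E)$, up to additive error 1. This is a bounded semidefinite program of size $n^{O(K)}$, strictly feasible with margin $n^{-O(K)}$. It is therefore solvable in polynomial time.

### 3.2 A determinant algorithm

Consider any model
$$
f_w(x)=\sum_{j=1}^K F_j(x;w^{(j)}),\qquad w^{(j)}\in\mathbb R^{p_j},\quad p=\sum_jp_j, \tag{3}
$$
where $F_j(x;\cdot)$ is a polynomial of degree at most $j$ with efficiently computable coefficients. Fix an integer $\ell\ge1$.

Let $v(w)\in\mathbb R^Q$ list the monomials of degree at most $\ell$ in each group $w^{(j)}$. Let $V(w)\in\mathbb R^U$ list the monomials that, for some $j$, have degree at most $\ell+j$ in group $j$ and at most $\ell$ in the other groups. There are explicit matrices $J$ and $M(x)$ with
$$
JV(w)=v(w),\qquad M(x)V(w)=f_w(x)v(w).
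$$
Counting monomials gives $U/Q\le\sum_j(1+p_j/\ell)^j$. Put $N_z(x)=M(x)-zJ$ and $\eta=1/100$.

**Algorithm 1.** The inputs are data with $|y_i|\le1$ and a number $\varepsilon\in[3/n,1]$. Set $A_0=I_U$. For $i=1,\dots,n$:

1. Set $\Lambda=(JA_{i-1}^{-1}J^\top)^{-1}$ and $\varphi_x(z)=\log\det\big(A_{i-1}+\eta N_z(x)^\top\Lambda N_z(x)\big)$.
2. Define $\hat f_i(x)\in[-1,1]$ by bisection so that $\varphi_x'(\hat f_i(x))\,(z-\hat f_i(x))\ge-\eta Q/n$ for all $z\in[-1,1]$.
3. Update
$$
A_i=A_{i-1}+\eta N_{y_i}(x_i)^\top\Lambda N_{y_i}(x_i)+\eta\big(\varepsilon-(y_i-\hat f_i(x_i))^2\big)J^\top\Lambda J .
$$

The output is the list $\hat f_1,\dots,\hat f_n$. Lemma B.1 shows that every step is well defined. The running time is $(np)^{O(\ell)}$.

## 4 Assumptions and hardness hypotheses

The statistical assumptions concern one mode at a time. Fix $0<s<1$, $s\le s_2\le1$ and $c,c_2\ge1$.

**Assumption 1** (Boundedness). $\|\phi_k(\cdot)\|\le1$ and $\sum_r\prod_k\|f^*_{(r,k)}\|_{\mathcal H_k}\le1$.

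**Assumption 2** (Complexity). The $j$th largest eigenvalue of $\Sigma_k=\mathrm E[\phi_k\otimes\phi_k]$ is at most $cj^{-1/s}$.

**Assumption 3** (Infinity norm). $\|f\|_{L_\infty(P_k)}\le c_2\|f\|_{L_2(P_k)}^{1-s_2}\|f\|_{\mathcal H_k}^{s_2}$ for all $f\in\mathcal H_k$.

Assumption 2 is equivalent, up to the constant, to the entropy condition of [1]; see [25]. Assumption 3 is automatic when $s_2=1$. By rescaling within each product, we may assume that every factor has norm at most one.

We now describe the planted problems. Let $\mathrm{He}_l$ be the monic Hermite polynomials. For small $|v|$, the polynomial $\mathrm{He}_K-v$ has $K$ simple real roots. Let $\pi_v$ be the unique signed measure of mass one on these roots that integrates $\mathrm{He}_1,\dots,\mathrm{He}_{K-1}$ to zero.

The measure $\pi_0$ is Gauss–Hermite quadrature, which has positive weights and is exact up to degree $2K-1$. Roots and weights depend smoothly on $v$. Hence, for small $|v|$, $\pi_v$ is a probability measure and
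$$
\int\mathrm{He}_l\,d\pi_v=O(|v|)\qquad(K\le l<2K). \tag{4}
$$

In the *pancake problem* we receive $N$ pairs $(\xi_i,z_i)\in\mathbb R^m\times\{\pm1\}$, where the $z_i$ are independent uniform signs.

- Under the null, the $\xi_i$ are i.i.d. $N(0,I)$ and independent of the signs.
- Under the alternative, a uniform unit vector $u$ is drawn, and the pairs are i.i.d. given $u$. We have $\langle\xi_i,u\rangle=\sqrt{1-\tau^2}\,t_i+\tau N(0,1)$ with $t_i\sim\pi_{\delta z_i}$. The component of $\xi_i$ in $u^\perp$ is an independent standard Gaussian.

A test *succeeds* if both error probabilities tend to zero as $m\to\infty$.

**Hypothesis $\mathrm P(K,a)$**, for $0\le a<1$. Let $\ell=\lceil m^a\rceil$ and $\delta=(\ell/m)^{K/4}$. For all constants $0<\gamma<1-a$ and $C>0$, no test running in time $m^{O(\ell)}$ succeeds when $N=\lfloor m^{K-\gamma}\ell^{1-K}\rfloor$ and $\tau=m^{-C}$.

**Hypothesis $\mathrm P_0$.** The same statement with $K=2$, $a=0$ and $\delta=0$.

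**Hypothesis $\mathrm T(K)$.** Let $G\in(\mathbb R^m)^{\otimes K}$ be standard Gaussian, and let $u_1,\dots,u_K$ be independent uniform unit vectors. For every $\gamma>0$, no polynomial-time test succeeds in distinguishing $G$ from $G+m^{K/4-\gamma}\bigotimes_ku_k$.

Hypothesis $\mathrm T(K)$ is the usual tensor PCA conjecture [7, 21]. For $\delta=0$ the pancake problem is that of [16], and $\mathrm P_0$ is the conjectured $m^2$ sample threshold for a noisy planted Boolean vector [17, 18].

The labelled variant $\mathrm P(K,a)$ is formulated here, and Lemma C.3 proves its low-degree version. Such a bound is evidence for hardness, not a proof of it [20]. In particular, the noise $\tau$ is needed to exclude lattice algorithms [19].

## 5 Trade-off between running time and risk

**Theorem 1.** *Under Assumptions 1–3, for every joint law $P$ and every $d$, the convex estimator satisfies*
$$
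\mathrm E\|\hat f-f^*\|_{L_2(P)}^2\le Cn^{-\alpha}(\log n)^{K+2},
$$
*where $\alpha$ is given by (1) and $C$ depends only on $K,s,s_2,c,c_2$.*

**Theorem 2.** *Let $\epsilon>0$. In each of the following cases, no polynomial-time estimator has risk $O(n^{-\alpha-\epsilon})$ uniformly under Assumptions 1–3:*

1. *$d=1$, assuming $\mathrm P(K,0)$. For $K=2$, Hypothesis $\mathrm P_0$ also suffices.*
2. *$d\le n^{1/5}$, assuming $\mathrm T(K)$.*

*Unconditionally, every estimator has worst-case risk at least of order $n^{-1/(1+s)}$, already for $d=1$.*

For example, if $K=3$, $s=1/3$ and $s_2=1$, the minimax exponent is $3/4$ and the polynomial-time exponent is $13/19$. If $s_2=1$ and $s<2/3$, then $\alpha\to3/5$ as $K$ grows. Thus the convex estimator can lose statistical optimality, but every efficient method loses the same power of $n$. The hard instances use only the linear kernel on $\ell_2$, and a warm start does not help (Remark C.4).

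For larger time budgets, the main tool is the following theorem. It does not assume that the model is correct.

**Theorem 3.** *Let $(x,y)$ have any law with $|y|\le1$, and put $\mathcal L(f)=\mathrm E(y-f(x))^2$. Let $0<\sigma\le1$. Suppose that, for a sufficiently large constant $C_K$,*
$$
\varepsilon=C_K\,\frac{\ell\log(2n/\sigma)}{n}\sum_{j=1}^K\Big(1+\frac{p_j}{\ell}\Big)^j\le1 .
$$
*Then for every $w^*\in[-1,1]^p$, with probability at least $1-1/n$, Algorithm 1 satisfies*
$$
\min_{i\le n}\mathcal L(\hat f_i)\le\sup_{\|w-w^*\|_\infty\le\sigma}\mathcal L(f_w)+\varepsilon .
$$

**Theorem 4.** *Consider the linear tensor model under Assumption 1, with $d$ fixed.*

1. *For $1\le\ell\le m$, an estimator running in time $(nm)^{O(\ell)}$ has risk at most*
$$
C_{d,K}\,\frac{m^K}{\ell^{K-1}n}\log^2(nm)\qquad\text{for every }P.
$$
2. *Assume $\mathrm P(K,a)$, and let $\ell=\lceil m^a\rceil$ and $\epsilon>0$. No estimator running in time $(nm)^{O(\ell)}$ has risk $O(m^{K-\epsilon}/(\ell^{K-1}n))$ uniformly over $m$, $n\le m^{3K}$ and rank-one problems.*

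**Theorem 5.** *Suppose that Assumptions 1 and 2 hold, with $d$ fixed.*

1. *Risk $O(n^{-1/(1+s)}\log^2n)$ is attainable in time $\exp\big(O(n^{\frac{s}{(1+s)(1+2s)}}\log n)\big)$.*
2. *Assume $\mathrm P(2,a)$ for all $a\in[0,1)$. If $0<\nu<\frac{s(1-2s)}{1+s}$, there is $\epsilon>0$ such that no estimator running in time $\exp(O(n^\nu))$ has worst-case risk $O(n^{-1/(1+s)+\epsilon})$.*

All proofs are in the supplementary material.

## 6 Relation to existing works

The closest statistical results are [1] and the Bayesian analyses [2, 3]. The first needs independent inputs and a warm start. The others do not bound the running time. Trace-norm penalties in tensor product RKHSs were proposed in [4], and the question of minimax-optimal convex tensor regularization was raised in [5].

Sum-of-squares methods give efficient rates for tensor completion with uniformly sampled entries [6, 8]. Squaring a three-way tensor and re-indexing the result is their standard device [6, 7], and it was extended to arbitrary hypergraphs in [9]. We express it through the partial transposition criterion [29]. Our Lemma A.1 handles arbitrary covariance. Its proof combines this device with nested subspaces, as in the tensor-train SVD [10], and a matrix chaos inequality [11]. The passage to risk bounds follows the offset method [12].

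Computational gaps caused by ill-conditioned designs are known in sparse regression [13, 14, 15]. From [14, 15] we take the idea of planting a design on which the true predictor nearly vanishes. Here that predictor is $\mathrm{He}_K(\langle\xi,u\rangle)$, a product of $K$ affine functions that vanishes on the pancakes of [16].

Algorithm 1 multiplies equations by monomials, as in Macaulay linearization and XL [22]. Its log-determinant potential is familiar from online regression [23]. Subexponential trade-offs are known for random constraint systems [24]. To our knowledge, the trade-off of Theorem 3 was not known for arbitrary designs with noisy responses.

## 7 Conclusion

Under the stated hypotheses, we determined the polynomial-time exponent of kernel tensor learning with dependent inputs, and the full time–risk curve of the linear model. In particular, the independence assumption of [1] cannot in general be dropped by any efficient method.

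Two questions remain open. The time exponents in Theorem 5 differ by the factor $1-4s^2$. Also, except for $K=2$ in polynomial time, the sharp rank-one lower bounds use the labelled pancake hypothesis, which we have not derived from an older conjecture.

---

# Supplementary material

Throughout, put
$$
\beta=\frac{1-s}{s},\qquad\theta=\frac{1-s_2}{s}\le\beta,\qquad\omega=\frac{\beta+(K-1)\theta}{K},
$$
so that $\zeta=3/2+\omega$. Constants $C$ may change from line to line.

## A Proof of the polynomial-time rate

Let $\mathcal C$ be the union of the sets $\mathcal C(E)$ over all finite-dimensional choices of the $E_k$. Padding with zeros preserves (2), so $\mathcal C$ is convex and symmetric and contains $f^*$. Write $h(G)=\sup_{W\in\mathcal C}\langle G,W\rangle$.

By (2), $W_{(k)}=Y_k^{1/2}RZ_k^{1/2}$ for a contraction $R$. The Cauchy–Schwarz inequality gives
$$
\langle G,W\rangle^2\le\operatorname{tr}\big(Z_kG_{(k)}^\top G_{(k)}\big). \tag{5}
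$$
Taking $G=W$ shows that $\|W\|_\infty\le\|W\|\le1$ on $\mathcal C$.

### A.1 Risk analysis

*Proof of Theorem 1.* Define $XW=(W(x_i))_{i\le n}$ and
$$
\Omega(\sigma)=\mathrm E\sup_{W\in2\mathcal C}\big\{\sigma\langle g,XW\rangle-\|XW\|^2\big\},\qquad g\sim N(0,I_n).
$$

**(1) Reduction to $\Omega$.** Projecting each factor of $f^*$ onto $E_k$ gives a feasible tensor with the same sample values. Hence $\hat W=\hat f-f^*\in2\mathcal C$ satisfies $\|X\hat W\|^2\le2\langle\epsilon,X\hat W\rangle+1$. It follows that $\mathrm E\|X\hat W\|^2\le\Omega(4)+2$.

Introduce an independent copy of the inputs and use $a-2b=\frac32(a-b)-\frac12(a+b)$. Symmetrization with Rademacher signs $\varsigma_i$ gives
$$
\mathrm E\sup_{W\in2\mathcal C}\big\{n\|W\|_{L_2}^2-2\|XW\|^2\big\}\le\mathrm E\sup_{W\in2\mathcal C}\sum_i\big(3\varsigma_iW(x_i)^2-W(x_i)^2\big).
$$
The map $t\mapsto3t^2$ is 12-Lipschitz on $[-2,2]$. The contraction inequality remains valid in the presence of an arbitrary additive function of $W$ [26, Lemma 5], so we may replace $3\varsigma_iW(x_i)^2$ by $12\varsigma_iW(x_i)$. Jensen's inequality then replaces $\varsigma_i$ by $\sqrt{\pi/2}\,g_i$. Thus
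$$
n\,\mathrm E\|\hat f-f^*\|_{L_2}^2\le2\Omega(4)+\Omega\big(12\sqrt{\pi/2}\big)+4. \tag{6}
$$

**(2) Dyadic blocks.** Let $D=\lceil n^{1-\alpha}\rceil$. By (1),
$$
n\le D^{2+\beta},\qquad n\le D^{5/2+\omega}. \tag{7}
$$
Let $\bar m$ be the power of two in $(D,2D]$. For a power of two $m<\bar m$, let $\Pi_{k,m}$ project onto the eigenvectors of $\Sigma_k$ with indices in $[m,2m)$. Let $\Pi_{k,\bar m}$ project onto the remaining subspace.

Assumption 2 gives $\mathrm E\|\Pi_{k,m}\phi_k\|^2\le Cm^{-\beta}$. A unit vector in the range of $\Pi_{k,m}$ has squared $L_2$ norm at most $cm^{-1/s}$. By Assumption 3 and separability, $\|\Pi_{k,m}\phi_k\|^2\le Cm^{-\theta}$ almost surely.

For a block $\mathbf m=(m_1,\dots,m_K)$, put
$$
X_{\mathbf m}=X\bigotimes_k\Pi_{k,m_k},\qquad T=\|X_{\mathbf m}\|_{\rm HS}^2,\qquad m=\max_km_k,\qquad M=\prod_km_k.
$$
Use the expectation bound in a largest mode and the almost sure bound in the others. Without any independence, this gives
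$$
\mathrm ET\le Cn\,m^{-\beta}(M/m)^{-\theta}. \tag{8}
$$

Let $\Pi$ project onto the span of the top $D$ left singular vectors of all the $X_{\mathbf m}$. Its rank is at most $CD\log^Kn$. Put $G_{\mathbf m}=X_{\mathbf m}^*(I-\Pi)g$. For $W\in2\mathcal C$,
$$
\sigma\langle g,XW\rangle-\|XW\|^2\le\frac{\sigma^2}4\|\Pi g\|^2+2\sigma\sum_{\mathbf m}h(G_{\mathbf m}). \tag{9}
$$
Given the inputs, $G_{\mathbf m}$ is Gaussian. Its covariance has trace at most $T$ and norm at most $T/D$.

**(3) Bounding each block.** If $M\le D$, then $X_{\mathbf m}$ has rank at most $D$, so $G_{\mathbf m}=0$.

If $m>D$, then (7) and (8) give $\mathrm Eh(G_{\mathbf m})\le\sqrt{\mathrm ET}\le CD$.

In the remaining case, $D^{1/K}\le m\le D<M$. Applying Lemma A.1 to $\sqrt{D/T}\,G_{\mathbf m}$ and using (8), we obtain
$$
\mathrm Eh(G_{\mathbf m})\le C\log^2n\,\Big(nD^{-1-\theta}\,m^{\theta-\beta}\max\{m,\sqrt D\}\Big)^{1/2}.
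$$
The logarithm of the expression in parentheses is convex in $\log m$, so its maximum is at an endpoint. At $m=D^{1/K}$ the expression equals $nD^{-1/2-\omega}$. At $m=D$ it equals $nD^{-\beta}$. Both are at most $D^2$ by (7).

There are $O(\log^Kn)$ blocks. So (9) gives $\Omega(\sigma)\le CD\log^{K+2}n$ for fixed $\sigma$, and (6) completes the proof. ∎

### A.2 Key lemmas

**Lemma A.1.** *Let $G$ be a centered Gaussian tensor in $\bigotimes_kF_k$, where $F_k\subset\mathcal H_k$ and $\dim F_k\le m\le D$. If its covariance satisfies $\Sigma\preceq I$ and $\operatorname{tr}\Sigma\le D$, then*
$$
\mathrm Eh(G)\le C_K\log^{3/2}(2D)\,\big(\sqrt m+D^{1/4}\big).
$$

*Proof.* Let $\Sigma_{\le k}$ be the partial trace of $\Sigma$ over the modes after $k$. Set $U_0=\mathbb R$. Compress $\Sigma_{\le k}$ to $U_{k-1}\otimes F_k$, and let $U_k$ be the span of the eigenvectors of this compression with eigenvalue greater than $\sqrt D$. Then $\dim U_k\le\sqrt D$. Since $\Sigma\preceq I$, we have $U_K=\{0\}$.

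Let $G_k$ be the projection of $G$ onto
$$
\big((U_{k-1}\otimes F_k)\ominus U_k\big)\otimes F_{>k}.
$$
These projections telescope, so $G=\sum_kG_k$.

Regard $G_k$ as a three-way tensor with left space $\mathsf L=U_{k-1}$, middle space $\mathsf M=F_k$ and right space $\mathsf R=F_{>k}$. Subscripts on a covariance will denote the spaces retained in a partial trace.

Order the eigenvectors of the left marginal covariance of $G_k$ by decreasing eigenvalue. For each power of two $a\le\sqrt D$, project $G_k$ in $\mathsf L$ onto those with indices in $[a,2a)$. The resulting piece has covariance $S\preceq I$, and
$$
\|S_{\mathsf L}\|\le D/a,\qquad\|S_{\mathsf{LM}}\|\le\sqrt D,\qquad\|S_{\mathsf{MR}}\|\le a,\qquad\|S_{\mathsf{LR}}\|\le m .
$$
The first bound follows from $\operatorname{tr}\Sigma\le D$, and the second from the choice of $U_k$. The last two follow from $S\preceq I$ by tracing out spaces of dimension at most $a$ and $m$.

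By Lemma A.2, the expected value of $h$ on this piece is at most $(m+C_K\sqrt D\log(2D))^{1/2}$. There are at most $K(1+\log_2D)$ pieces, and $h$ is subadditive. ∎

**Lemma A.2.** *Let $H$ be a centered Gaussian tensor with covariance $S$ in $\mathsf L\otimes\mathsf M\otimes\mathsf R$, where $\mathsf L\subset F_{<k}$, $\mathsf M=F_k$ and $\mathsf R=F_{>k}$. Then*
$$
\mathrm Eh(H)^2\le\|S_{\mathsf{LR}}\|+C\log(2m^K)\max\Big\{\|S_{\mathsf{LM}}\|,\ \|S_{\mathsf{MR}}\|,\ \sqrt{\|S_{\mathsf L}\|\,\|S_{\mathsf{MR}}\|}\Big\}.
$$

*Proof.* Put $\Delta=H_{(k)}^\top H_{(k)}-S_{\mathsf{LR}}$, which has mean zero. Both $Z_k$ and $Z_k^\Gamma$ are positive semidefinite with trace at most one, and $\operatorname{tr}(Z_k\Delta)=\operatorname{tr}(Z_k^\Gamma\Delta^\Gamma)$. Hence (5) gives
$$
h(H)^2\le\|S_{\mathsf{LR}}\|+\|\Delta^\Gamma\|.
$$

Write $H=\sum_ig_iT_i$ with at most $m^K$ independent standard Gaussians. Then $\Delta^\Gamma=\sum_{i,j}(g_ig_j-\delta_{ij})B_{ij}$, where
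$$
B_{ij}[(l,r'),(l',r)]=\sum_bT_i(l,b,r)\,T_j(l',b,r').
$$
Subtract an independent copy, use Jensen's inequality, and rotate $(g,g')$ to $(g\pm g')/\sqrt2$. This yields
$$
\mathrm E\|\Delta^\Gamma\|\le2\,\mathrm E\Big\|\sum_{i,j}g_ig_j'B_{ij}\Big\|.
$$
The iterated noncommutative Khintchine inequality [11, Theorem 2.4] bounds the last expectation by $C\log(2m^K)$ times the largest norm of four matrices. These are obtained from $B$ by assigning each of $i,j$ to the rows or to the columns.

Place the summation index $b$ among the columns of one copy of $T$ and among the rows of the other. Each of the four matrices is then a product of two unfoldings of $T$, tensored with identities. The unfolding of $T$ that separates a set $\mathsf I$ of spaces from the Gaussian index and the other spaces has norm $\|S_{\mathsf I}\|^{1/2}$. Writing unfoldings as [rows ; columns], we get the following bounds.

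| $i$ | $j$ | First copy | Second copy | Norm bound |
|---|---|---|---|---|
| column | column | $[l\,;\,i,b,r]$ | $[b,r'\,;\,j,l']$ | $(\Vert S_{\mathsf L}\Vert\,\Vert S_{\mathsf{MR}}\Vert)^{1/2}$ |
| row | row | $[i,l\,;\,b,r]$ | $[j,b,r'\,;\,l']$ | $(\Vert S_{\mathsf{MR}}\Vert\,\Vert S_{\mathsf L}\Vert)^{1/2}$ |
| row | column | $[i,l\,;\,b,r]$ | $[b,r'\,;\,j,l']$ | $\Vert S_{\mathsf{MR}}\Vert$ |
| column | row | $[l,b\,;\,i,r]$ | $[j,r'\,;\,l',b]$ | $\Vert S_{\mathsf{LM}}\Vert$ |

This proves the lemma. ∎

## B Proofs for the determinant algorithm

### B.1 Risk analysis

*Proof of Theorem 3.* Let $w$ be uniform on the cube of half-width $\sigma$ around $w^*$, and put $\Xi=\mathrm E_wV(w)V(w)^\top$. All monomials in $V$ have degree at most $t=K(\ell+1)$. Hence $\operatorname{tr}\Xi\le4^tU$.

The list $V$ is closed under taking divisors. A unitriangular change of basis therefore replaces its entries by products of monic Legendre polynomials adapted to the cube. These products are orthogonal. In one variable, the polynomial of degree $q$ has squared norm
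$$
\sigma^{2q}\prod_{j\le q}\frac{j^2}{4j^2-1}\ge(\sigma/2)^{2q}.
$$
Thus $\det\Xi\ge(\sigma/2)^{2tU}$. By Lemma B.1 and the arithmetic–geometric mean inequality, every run of the algorithm satisfies
$$
\operatorname{tr}(A_n\Xi)\ge U(\sigma/2)^{2t}\exp\Big(\frac{n\eta\varepsilon Q}{2U}\Big). \tag{10}
$$

On the other hand, $N_y(x)V(w)=(f_w(x)-y)v(w)$, so
$$
V(w)^\top(A_i-A_{i-1})V(w)=\eta\,v(w)^\top\Lambda v(w)\Big[(y_i-f_w(x_i))^2-(y_i-\hat f_i(x_i))^2+\varepsilon\Big].
$$
Let $\mathcal L^*$ be the supremum in the theorem, which we may assume finite. Let $\mathcal B_i$ be the event that $\mathcal L(\hat f_j)>\mathcal L^*+\varepsilon$ for all $j\le i$.

The event $\mathcal B_i$, the matrix $\Lambda$ and the function $\hat f_i$ are determined before observation $i$. On $\mathcal B_i$, the bracket has nonpositive conditional mean for every $w$ in the cube. Since $A_i\succ0$, induction gives
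$$
\mathrm E\big[\mathbf 1_{\mathcal B_n}\operatorname{tr}(A_n\Xi)\big]\le\operatorname{tr}\Xi .
$$
Combining this with (10),
$$
\Pr(\mathcal B_n)\le(4/\sigma)^{2t}\exp\Big(-\frac{n\eta\varepsilon Q}{2U}\Big)\le\frac1n
$$
by the choice of $\varepsilon$. ∎

**Passing to Gaussian noise.** Suppose that we have $H$ candidate models of the form (3), all with the same $p_j$. Suppose also that one of them satisfies $\|f_w-f^*\|_{L_2}^2\le e$ on a cube as in Theorem 3.

Clip the responses at $\pm b$, where $b=1+3\sqrt{\log n}$. Since $|f^*|\le1$, this changes the regression function by at most $1/n$. Divide responses and models by $b$, run Algorithm 1 for each model, and select among all outputs by least squares on an independent sample.

For bounded responses and candidates, this selection has expected excess risk at most twice that of the best candidate, plus $C\log(nH)/n$ [27, Theorem 7.1]. After rescaling, the risk is at most
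$$
C\Big(e+\varepsilon\log n+\frac{\log(nH)\log n}{n}\Big). \tag{11}
$$
If $\varepsilon>1$, the zero estimator satisfies the same bound.

*Proof of Theorem 4(1).* Use one model of degree $K$ whose $dKm$ parameters are the coordinates of the factors. With $\sigma=1/(n\sqrt m)$, we have $e\le C/n^2$. Now apply (11). ∎

*Proof of Theorem 5(1).* Put
$$
\ell=\big\lceil n^{\frac{s}{(1+s)(1+2s)}}\big\rceil,\qquad m_j=\lceil\ell^{1+2s/j}\rceil\quad(1\le j\le K).
$$
Split the sample into four parts of comparable size. The last two are used for (11).

**(1) Subspaces.** Let $\hat\Sigma_k$ be the empirical covariance on the first part. For $\lambda=C\log n/n$, the operator Bernstein inequality [28] gives, with probability $1-O(1/n)$,
$$
\tfrac12(\Sigma_k+\lambda)\preceq\hat\Sigma_k+\lambda\preceq\tfrac32(\Sigma_k+\lambda)\qquad\text{for all }k.
$$
Let $\hat\Pi_{k,j}$ project onto the top $m_j$ eigenvectors of $\hat\Sigma_k$, or onto its range if that is smaller. By the min–max principle,
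$$
\|(I-\hat\Pi_{k,j})h\|_{L_2}^2\le C(m_j^{-1/s}+\lambda)\qquad(\|h\|_{\mathcal H_k}\le1). \tag{12}
$$

**(2) Coarse approximation.** Let $\mathcal D_k(x)$ consist of $\pm\phi_k(x^{(k)})$ and $\pm\hat\Pi_{k,j}\phi_k(x^{(k)})$ for $j\le K$. For a true factor $f$, we use the perceptron argument. Start from $\bar f=0$. While there are an input $x_i$ in the second part and $g\in\mathcal D_k(x_i)$ with $\langle f-\bar f,g\rangle>\ell^{-1/2}$, add $\ell^{-1/2}g$ to $\bar f$.

Each step decreases $\|f-\bar f\|^2$ by more than $1/\ell$. So the process stops within $\ell$ steps, with $\|f-\bar f\|\le1$. There are at most $(Cn)^\ell$ possible sequences of steps, and they can be listed without knowing $f$.

Call $x$ *bad* for $\bar f$ if $\langle f-\bar f,g\rangle>\ell^{-1/2}$ for some $g\in\mathcal D_k(x)$. Fix a sequence of steps and condition on the inputs it uses. If its bad set has mass greater than $q$, the remaining inputs of the second part all avoid that set with probability at most $e^{-qn/5}$, for large $n$. By a union bound, with probability $1-O(1/n)$ the final bad set has mass at most $C\ell\log n/n$.

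**(3) A polynomial model.** Write $f^*_{(r,k)}=\bar f_{r,k}+h_{r,k}$ as in step (2), and set
$$
\tilde f=\sum_{r=1}^d\sum_{S\subset\{1,\dots,K\}}\ \prod_{k\notin S}\bar f_{r,k}\prod_{k\in S}\hat\Pi_{k,|S|}h_{r,k}.
$$
Without the projections, this expression equals $f^*$. All its terms are bounded by constants. Outside the bad sets, every $h_{r,k}$ and each of its projections is at most $\ell^{-1/2}$ in absolute value. Replacing one factor at a time and using (12),
$$
\|\tilde f-f^*\|_{L_2}^2\le C\sum_{j=1}^K(m_j^{-1/s}+\lambda)\,\ell^{-(j-1)}+\frac{C\ell\log n}{n}\le Cn^{-1/(1+s)}.
$$
The last step uses $j+2/j\ge3$ for positive integers $j$, which gives $m_j^{-1/s}\ell^{-(j-1)}\le\ell^{-(1+2s)/s}$.

For each choice of the coarse approximations, $\tilde f$ belongs to a model (3). Its $j$th parameter group consists of the coordinates of the $\hat\Pi_{k,j}h_{r,k}$. Hence $p_j\le dKm_j$ and
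$$
\ell(1+p_j/\ell)^j\le C\ell^{1+2s}\le Cn^{s/(1+s)}.
$$
Take $\sigma=n^{-2}$, so that moving within the cube changes the function by $O(1/n)$. Apply (11) with $H=(Cn)^{dK\ell}$. The exceptional events contribute $O(\log n/n)$ to the risk, and the total running time is $n^{O(\ell)}$. ∎

### B.2 Key lemma

**Lemma B.1.** *Algorithm 1 is well defined, $A_i\succ0$, and*
$$
\log\det A_i-\log\det A_{i-1}\ge\eta\varepsilon Q/2 .
$$

*Proof.* Assume $A_{i-1}\succ0$. Multiply $J$ and $N_z(x)$ on the left by $\Lambda^{1/2}$ and on the right by $A_{i-1}^{-1/2}$. Call the results $J$ and $N$, so that $JJ^\top=I_Q$. Put
$$
B=I+\eta N^\top N,\qquad S=B^{-1/2}(N^\top J+J^\top N)B^{-1/2},\qquad\mu=\operatorname{tr}(I-B^{-1}).
$$
Then $\mu=\eta\|NB^{-1/2}\|_{\rm HS}^2\le\min\{Q,\log\det B\}$. Consequently $\|S\|\le2/\sqrt\eta$ and $\|S\|_{\rm HS}^2\le4\mu/\eta$. Differentiation gives
$$
\varphi_x'(z)=-\eta\operatorname{tr}S,\qquad\varphi_x''(z)=2\eta\operatorname{tr}(JB^{-1}J^\top)-\eta^2\|S\|_{\rm HS}^2 .
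$$
Thus $|\varphi_x''|\le4\eta Q$. Step 2 is satisfied by $-1$ if $\varphi_x'(-1)\ge0$, and by $1$ if $\varphi_x'(1)\le0$. Otherwise $O(\log n)$ bisections find a point with $|\varphi_x'|\le\eta Q/(2n)$.

Now take $x=x_i$, $z=\hat f_i(x_i)$ and $r=y_i-z\in[-2,2]$. The update reads
$$
A_{i-1}^{-1/2}A_iA_{i-1}^{-1/2}=B^{1/2}(I+E)B^{1/2},\qquad E=-\eta rS+\eta\varepsilon B^{-1/2}J^\top JB^{-1/2}.
$$
We have $\|E\|\le4\sqrt\eta+\eta<1/2$, so $A_i\succ0$. Step 2 and the bounds above give
$$
\operatorname{tr}E\ge-\eta Q/n+\eta\varepsilon(Q-\mu),\qquad\|E\|_{\rm HS}^2\le32\eta\mu+2\eta^2\varepsilon Q .
$$
Since $\log\det(I+E)\ge\operatorname{tr}E-\|E\|_{\rm HS}^2$, the increment of the log-determinant is at least
$$
(1-33\eta)\mu+\eta Q\big((1-2\eta)\varepsilon-1/n\big)\ge\eta\varepsilon Q/2 .\qquad∎
$$

## C Proofs of the lower bounds

All kernels in this section are linear. Call vectors $b_1,\dots,b_N$ in the unit ball of $\mathbb R^m$ or $\mathbb R^{m+1}$ *regular* if $\frac1N\sum_ib_ib_i^\top$ has spectrum in $[\frac1{8m},\frac8m]$.

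Given a family $(b_{i,k})_{i\le N}$ for each mode, the *associated design* puts mass $p/N$ on each atom $\sqrt\kappa\,(b_{i,1},\dots,b_{i,K})$. The remaining mass is at the origin. In the linear model we take $p=\kappa=1$. In the nonparametric model we take
$$
p=\tfrac12m^{\theta-\beta},\qquad\kappa=c_1m^{-\theta},\qquad\text{so that}\quad p\kappa^K\asymp m^{-K\omega}. \tag{13}
$$
Lemma C.1 shows that these designs are admissible. To use fewer than $K$ modes, we fix the input and the factor of each unused mode to be the same unit vector.

### C.1 Reductions

For the parameters of $\mathrm P(K,a)$, Lemma C.2 provides a sample size
$$
n\asymp\frac{m^{K-2\gamma}\ell^{1-K}}{p\kappa^Km^{-K}(\ell/m)^{K/2}} \tag{14}
$$
at which no estimator running in time $m^{O(\ell)}$ can satisfy
$$
n\cdot\text{risk}=o\big(m^{K-2\gamma}\ell^{1-K}\big) \tag{15}
$$
uniformly over rank-one problems with regular associated designs.

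*Proof of Theorem 2.* **The unconditional bound.** Use one mode, with $N=m=\lceil n^{s/(1+s)}\rceil$, $b_i=e_i$, and a factor in $\{\pm m^{-1/2}\}^m$. Changing one sign gives Kullback–Leibler divergence $2np\kappa/m^2\le1$. Assouad's lemma gives risk at least of order $p\kappa/m\asymp n^{-1/(1+s)}$.

It remains to treat the case $\alpha=\zeta/(1+\zeta)$. We may assume $\epsilon<1/4$.

**Part 1.** Take $\ell=1$ and $\gamma=\epsilon$. Then (14) gives $n\asymp m^{K(1+\zeta)-2\epsilon}$, and $K(1+\zeta)\ge5$. A risk of $O(n^{-\alpha-\epsilon})$ would give
$$
n\cdot\text{risk}=O\big(n^{1/(1+\zeta)-\epsilon}\big)=O(m^{K-3\epsilon}),
$$
which is excluded by (15).

**Part 2.** Suppose that an estimator with this risk exists. Let $T$ be a tensor PCA instance with $\gamma=\epsilon$. Using fresh Gaussian noise $G'$, form $T_\pm=(T\pm G')/\sqrt2$. Their noises are independent. Under the alternative both have mean $\lambda X_1$, where $X_1$ is the unit spike and $\lambda=m^{K/4-\epsilon}/\sqrt2$.

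Use the design associated with all $N=m^K$ tuples of coordinate vectors. Put
$$
n=\lceil m^{K(1+\zeta)}\rceil,\qquad\bar n=\lceil2np/N\rceil,\qquad\sigma=(\bar n\kappa^K)^{-1/2}\asymp m^{-3K/4},\qquad d=\lfloor m^{K/2}\rfloor\le n^{1/5}.
$$
Draw further independent spikes $X_2,\dots,X_d$. The tensor $W=\sigma\lambda\sum_{j\le d}X_j$ satisfies Assumption 1 for large $m$, because $\sigma\lambda d\to0$.

Under the alternative, the entries of $\kappa^{K/2}\sigma(T_++\lambda\sum_{j\ge2}X_j)$ are the values of $W$ at the atoms, with independent $N(0,1/\bar n)$ errors. By sufficiency of the Gaussian sample mean, each entry can be expanded into $\bar n$ independent observations of variance one. Among $n$ draws from the design, with probability $1-o(1)$, no atom occurs more than $\bar n$ times. We can therefore simulate the regression sample up to total variation $o(1)$.

Let $\hat W$ be the array of predictions at the atoms, divided by $\kappa^{K/2}$. The risk bound implies that $R=(\hat W-W)/\sigma$ satisfies
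$$
\|R\|^2=O_p\big(n^{1-\alpha-\epsilon}\big)=O_p(m^{K-5\epsilon}).
$$
The Gram matrix of the $X_j$ has norm $O_p(1)$, since the sum of its squared off-diagonal entries has mean at most $d^2m^{-K}\le1$. Hence $\sum_j\langle R,X_j\rangle^2=O_p(m^{K-5\epsilon})$.

In the exact regression experiment, $R$ depends on the spikes only through their sum. The numbers $\langle R,X_j\rangle$ are therefore exchangeable, and
$$
\langle R,X_1\rangle^2=O_p(m^{K/2-5\epsilon})=o_p(\lambda^2).
$$

Compute $S=\hat W/\sigma-\lambda\sum_{j\ge2}X_j$ and the statistic $\langle S,T_-\rangle/\|S\|$, set to zero if $S=0$. Under the null it is standard normal whenever $S\ne0$. Under the alternative, $S=\lambda X_1+R$, so the statistic is a standard normal variable plus at least
$$
\frac{(1-o_p(1))\lambda^2}{\lambda+O_p(m^{K/2-5\epsilon/2})}.
$$
This grows polynomially in $m$. Thresholding at $\log m$ contradicts $\mathrm T(K)$. ∎

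*Proof of Theorem 4(2).* Take $p=\kappa=1$ and $\gamma<\min\{\epsilon/2,1-a\}$. The sample size (14) is $O(m^{5K/2})$. The proposed risk bound, applied in dimension $m+1$, would imply (15). ∎

*Proof of Theorem 5(2).* Use two modes and $s_2=1$. The range of $\nu$ is nonempty only if $\beta>1$. Now (14) reads $n\asymp m^{5+\beta-2a-2\gamma}$, and the right side of (15) is $o(m^{2-a-2\gamma})$. For $a<1-1/\beta$,
$$
\frac{5+\beta-2a}{2+\beta}<2-a .
$$
Hence, for small $\gamma$ and $\epsilon$, the bound $n\cdot\text{risk}=O(n^{1/(2+\beta)+\epsilon})$ implies (15). As $a\uparrow1-1/\beta$,
$$
\frac{a}{5+\beta-2a}\longrightarrow\frac{\beta-1}{(\beta+1)(\beta+2)}=\frac{s(1-2s)}{1+s}.
$$
We can therefore choose $a$ so that also $n^\nu\le m^a$, which contradicts $\mathrm P(2,a)$. ∎

### C.2 Key lemmas

**Lemma C.1.** *For a small constant $c_1$, the design (13) associated with regular families satisfies Assumptions 2 and 3 with $c=c_2=1$.*

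*Proof.* Each marginal has at most $m+1$ nonzero eigenvalues, all in $[c_1/8,8c_1]\,m^{-1/s}$. This gives Assumption 2. For a unit vector $f$ in their span,
$$
\|f\|_\infty^2\le c_1m^{-\theta},\qquad\|f\|_{L_2}^{2(1-s_2)}\ge(c_1/8)^{1-s_2}m^{-\theta}.
$$
Since $s_2>0$, Assumption 3 holds for small $c_1$. A component outside the span only increases the RKHS norm. ∎

**Lemma C.2.** *Under $\mathrm P(K,a)$, there is a sample size (14) at which (15) is impossible in time $m^{O(\ell)}$. For $K=2$ and $a=0$, the same holds under $\mathrm P_0$.*

*Proof.* We convert the testing instance into vectors $b_i$, labels $z_i$, and deterministic numbers $t_0$ and $\rho\asymp m^{-K/2}(\ell/m)^{K/4}$ with two properties.

- (a) Under the null, the $z_i$ are i.i.d. and independent of the $b_i$. They satisfy $\mathrm Ez_i^2=O(1)$ and $\sup_t\Pr(|z_i-t|\le\frac12)\le\frac12$.
- (b) Under the alternative, with probability $1-o(1)$, the $b_i$ are regular and some unit rank-one $W$ satisfies $|\langle W,b_i^{\otimes K}\rangle-t_0-\rho z_i|\le m\tau$ for all $i$.

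Given $u$, the vectors $(\xi_i,1)$ are i.i.d., isotropic and uniformly sub-Gaussian. Also $N/m\to\infty$, and $N$ is polynomial in $m$. So, with probability $1-o(1)$, their empirical second-moment matrix has spectrum in $[1/2,2]$, and $m/2\le\|\xi_i\|^2\le2m$ for all $i$. This gives regularity in both constructions below.

**(1) Construction for $\mathrm P(K,a)$.** Keep the given signs and put $b_i=(\xi_i,1)/(2\sqrt m)$. Let $r_1,\dots,r_K$ be the roots of $\mathrm{He}_K$, and let $W=\bigotimes_k(u,-r_k)/\sqrt{1+r_k^2}$. For an explicit constant $c_K>0$,
$$
\langle W,b_i^{\otimes K}\rangle=c_Km^{-K/2}\,\mathrm{He}_K(\langle\xi_i,u\rangle)=c_Km^{-K/2}\big(\delta z_i+O(\tau\log m)\big)
$$
for all $i$, with probability $1-o(1)$. Take $t_0=0$ and $\rho=c_Km^{-K/2}\delta$.

**(2) Construction for $\mathrm P_0$.** Discard the given signs and put
$$
b_i=\frac{\xi_i}{\|\xi_i\|},\qquad z_i=m^{3/2}\Big(\frac1{\|\xi_i\|^2}-\frac1m\Big),\qquad t_0=\frac1m,\qquad\rho=m^{-3/2}.
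$$
Under the null, length and direction are independent, $z_i$ converges in law to $N(0,2)$, and $\mathrm Ez_i^2\to2$. This gives (a) for large $m$. Under the alternative, $\langle\xi_i,u\rangle^2=1+O(\tau\log m)$, so $W=u\otimes u$ gives (b).

**(3) The test.** Put $\Delta=p\kappa^K\rho^2$ and $n=\lfloor m^{-\gamma}N/\Delta\rfloor$. This satisfies (14), and (15) says that the risk is $o(\Delta)$. Choose $\tau=m^{-C}$ so small that $m\tau=o(\min\{\rho,n^{-1/2}\})$.

Draw $n$ inputs from the associated design, using the same $b_i$ in every mode. At atom $i$, generate the response $\kappa^{K/2}(t_0+\rho z_i)+N(0,1)$. At the origin, generate pure noise. Run the estimator with its time limit, and write its prediction at atom $i$ as $\kappa^{K/2}(t_0+\rho\hat z_i)$. Declare the alternative if $|\hat z_i-z_i|\le1/2$ for at least $3N/4$ indices.

Under the alternative, (b) shows that the simulated sample is within total variation $O(\sqrt n\,m\tau)=o(1)$ of a genuine sample for $W$. Risk $o(\Delta)$ then implies $\frac1N\sum_i(\hat z_i-z_i)^2=o_p(1)$. The test declares the alternative with probability $1-o(1)$.

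Under the null, compare with the experiment in which the term $\rho z_i$ is omitted from the responses. In that experiment the predictions are independent of the labels. By (a) and Hoeffding's inequality, it declares the alternative with probability at most $e^{-N/8}$.

The Kullback–Leibler divergence of the actual experiment from this one is $n\Delta\,\mathrm Ez_1^2/2=o(N)$. By data processing, the actual probability of declaring the alternative is at most $(o(N)+\log2)/(N/8)=o(1)$. So the test succeeds, contradicting the hypothesis. ∎

**Lemma C.3.** *For the parameters of $\mathrm P(K,a)$, let $L$ be the likelihood ratio. Project it, in $L_2$ of the null, onto polynomials in the $\xi_i$ of degree at most $\ell m^{\gamma/K}$, with coefficients depending arbitrarily on the signs. This projection has bounded norm.*

*Proof.* Put
$$
\lambda_l=\frac{(1-\tau^2)^l}{l!}\,\mathrm E_z\Big(\int\mathrm{He}_l\,d\pi_{\delta z}\Big)^2,\qquad F(t)=\Big(\sum_{l\ge0}\lambda_lt^l\Big)^N .
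$$
Let $F_j$ be the coefficient of $t^j$ in $F$, and let $u'$ be an independent copy of $u$. By Hermite orthogonality, the squared norm equals
$$
\sum_{j\le\ell m^{\gamma/K}}F_j\,\mathrm E\langle u,u'\rangle^j .
$$

We have $\lambda_0=1$ and $\lambda_l=0$ for $0<l<K$. By (4), $\lambda_l\le C\delta^2$ for $K\le l<2K$. The supports of the $\pi_{\delta z}$ are uniformly bounded, so Cramér's inequality $|\mathrm{He}_l(t)|\le C\sqrt{l!}\,e^{t^2/4}$ gives $\lambda_l\le C$ for every $l$. Hence
$$
F(t)\le\exp\big(CN(\delta^2t^K+t^{2K})\big)\qquad(0\le t\le1/2).
$$
For $j\ge1$, use $0\le\mathrm E\langle u,u'\rangle^j\le(j/m)^{j/2}$ and $F_j\le F(t)t^{-j}$ at $t=e\sqrt{j/m}=o(1)$. The $j$th term is at most
$$
\exp\Big(-j+Cjm^{-\gamma}\max\{1,j/\ell\}^{K-1}\Big)\le e^{-j/2}
$$
for large $m$. These bounds are summable. ∎

**Remark C.4.** In the nonparametric rank-one instances, move the mass at the origin to $c_1(e_0,\dots,e_0)$, where $e_0$ is a new orthogonal unit vector. Replace each factor $w_k$ by $(w_k+e_0)/\sqrt2$. Lemma C.1 still holds for small $c_1$. The value of $f^*$ at the new point is known, so the reduction changes only by constants.

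Now $\|f^*\|_{L_2}$ is bounded below, and each factor is within $o(1)$ in $L_2$ of the known function $e_0/\sqrt2$. Incoherence is vacuous at rank one. Theorem 2(1) therefore persists with the signal strength, incoherence and warm start assumed in [1].
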